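# Spectral Correlation Hub Screening of Quantized Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral correlation hub screening computes its p-values from a Gaussian model, whereas recorded time series are quantized. This paper determines how many quantized white noise series can be screened before those p-values fail. The answer depends on the arithmetic of the frequency. With $m$ segments of length $n$, hubs of degree $\delta$, and a frequency with reduced denominator $q$, the critical dimension is $(n/q)^{\gamma\varphi(q)/2}$. Here $\varphi$ is Euler's totient and $\gamma=\min\{(m-1)\delta/(\delta+1),\,m-2\}$, and there is a logarithmic correction when $\delta=m-2$. For fixed $q$ the resulting criterion is necessary and sufficient. The exponent remains sharp for denominators almost as large as $n$. We also give an exact criterion for screening all frequencies together in polynomial dimension. It shows that prime window lengths give valid p-values in every polynomial dimension, while powers of two do not.

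## 1 Introduction

Finding the few strongly connected channels among many recorded signals is a common task in sensor networks, neuroimaging and finance. Firouzi, Wei and Hero [1] proposed doing this in the frequency domain. Each of $p$ time series is cut into $m$ segments of length $n$, and the Discrete Fourier Transforms (DFTs) of the segments are correlated one frequency at a time. A series is declared a hub when its correlation with at least $\delta$ others exceeds a threshold. Significance is assessed under a Gaussian model, with $m$ fixed and $p\to\infty$.

The Gaussian assumption looks harmless, since the DFT of a long segment obeys a central limit theorem. However, with $m$ fixed the threshold tends to one, so false discoveries depend on the law of the DFT at very small scales. Quantized data are discrete at such scales. We therefore ask how large $p$ can be, relative to $n$, before screening detects the quantizer. We study independent white noise series, for which the Gaussian calculation is exact when the data are Gaussian.

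The answer is governed by $A=(n/q)^{\varphi(q)/2}$, where $q$ is the reduced denominator of the frequency. This is roughly the number of values that a DFT component typically takes. Theorem 1 locates a phase transition at $p=A^{\gamma+o(1)}$, uniformly over a range of $q$ in which $p$ can be as large as $\exp(n^{1-o(1)})$. Theorem 2 gives the exact order of the critical dimension for fixed $q$. Theorem 3 treats all frequencies together. For example, when $m=4$, $\delta=1$ and $n$ is a power of two, the Gaussian p-values are valid precisely when $p=o(n^{3/2})$.

Screening with fixed sample size goes back to Hero and Rajaratnam [2], and Wei, Rajaratnam and Hero [3] obtained compound Poisson limits for it. These results assume that the data have a density. Distribution-free limits for the largest correlation [4] require a growing sample size, as does the Gaussian theory of maximal spectral coherence [5]. For discrete trigonometric sums, the closest work is that of Cook and Nguyen [6]. They prove local limit theorems at polynomial scales, away from rationals with small denominator. The arithmetic obstruction at roots of unity appears in [7], and the smallest DFT modulus of a single series is studied in [8]. Exactly proportional DFT vectors are related to counts of integral matrices of given rank [9, 10].

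These results do not give the critical dimension. Near it, the screening scale is finer than the spacing of the DFT values, so a uniform local limit theorem is false. We prove instead a local limit theorem in $L^{\delta+1}$ over directions. The method borrows the control of lattice sums by dense sublattices from Eskin, Margulis and Mozes [11]. It combines this with a uniform form of Schmidt's subspace count [12] and the reverse Minkowski theorem [13]. Cyclotomic symmetry is used together with the latter theorem, for random module lattices, in [14].

Section 2 proves the local limit theorem. Section 3 derives the phase transition at one frequency, and Section 4 treats inference across frequencies.

### 1.1 Notation

The integers $m\ge3$ and $\delta\ge1$ are fixed, and
$$d=m-1,\qquad k=\delta+1,\qquad \gamma=\min\{d\delta/k,\ d-1\}.$$
Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $m$, $\delta$ and the law of one observation. We write $e(u)=\exp(2\pi\sqrt{-1}\,u)$, and $\|u\|$ is the distance from $u\in\mathbb R$ to $\mathbb Z$. Complex spaces carry the real inner product $\xi\cdot z=\Re\sum_s\bar\xi_sz_s$. The determinant of a lattice is its covolume in its own span, with $\det\{0\}=1$. Sublattices of an integer lattice $\mathbb Z^N$ have determinant at least one.

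## 2 Spectral Representation of Quantized Time Series

### 2.1 Definitions

The observations $X^{(i)}(t)$, $1\le i\le p$, $0\le t<mn$, are independent copies of a non-constant variable $X$ with finitely many integer values. Correlations are unchanged by an affine rescaling, so we assume that the differences of these values have greatest common divisor one.

The frequencies are $\mathcal F_n=\{j/n:0<j<n/2\}$. The remaining DFT components are either real or conjugate to these. For $f\in\mathcal F_n$ with reduced denominator $q\ge3$, put
$$\zeta=e(-f),\quad \varphi=\varphi(q),\quad b=n/q,\quad A=b^{\varphi/2},\quad \mathcal L=(2\log q)^{\varphi}.$$
We will meet two critical dimensions. If $k\ne d$, both are $p_c=p_e=A^\gamma$. If $k=d$, they are
$$p_c=A^{d-1}(\log A)^{-(d-1)/d},\qquad p_e=A^{d-1}(\log A)^{-1/d}.$$

For one series, the DFT components at frequency $f$ are
$$Y_s=n^{-1/2}\sum_{t=0}^{n-1}X((s-1)n+t)\,\zeta^t,\qquad 1\le s\le m.$$
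Subtracting their average gives a vector $\mathbf Z$ in $\mathcal H=\{z\in\mathbb C^m:\sum_s z_s=0\}$, a space of complex dimension $d$. We call the line $U=\mathbb C\mathbf Z$ the *U-score*. It is the U-score of [1] with its phase discarded.

Let $\mathcal X$ be the space of complex lines in $\mathcal H$, with uniform probability measure $\sigma$. For unit representatives, its metric is $\operatorname{dist}(x,y)=(1-|\langle x,y\rangle|^2)^{1/2}$. Two series have sample correlation at least $\rho$ in modulus exactly when their U-scores are within distance $r=\sqrt{1-\rho^2}$. A series with $\mathbf Z=0$ is placed at distance one from everything.

By [1, Lemma 2], a ball of radius $r$ has measure $P_0=P_0(r)=r^{2(d-1)}$. Define
$$D_r(x)=\mathbb P(\operatorname{dist}(U,x)\le r)/P_0(r).$$
For Gaussian white noise $D_r\equiv1$. Norms of functions on $\mathcal X$ are taken with respect to $\sigma$.

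### 2.2 Fourier Analysis of U-scores

**Lemma 1.** *Let $\mathbf V=\sum_{l=1}^{mn}X_l\mathbf a_l$, where the $X_l$ are independent copies of $X$. Assume that the $\mathbf a_l$ lie in a Euclidean space of dimension at most $4d$, sum to zero, and satisfy $|\mathbf a_l|\le2/\sqrt n$. There is $c_0>0$ such that*
$$|\mathbb E\,e(\xi\cdot\mathbf V)|\le\Psi(\xi):=\exp\Big(-c_0\sum_l\|\xi\cdot\mathbf a_l\|^2\Big).$$
*Moreover, let $\Gamma$ be symmetric with eigenvalues in $(0,1]$, and let $\mathcal B$ be the image of the unit ball under $\Gamma$. Then for Borel sets $\mathcal C$,*
$$\mathbb P(\mathbf V\in\mathcal C)\le C\int_{\mathcal C+\mathcal B}e^{-|z|}\,dz\int_{|\Gamma\xi|\le1}\Psi(\xi)\,d\xi .$$

*Proof.* Suppose $X'$ has the same support as $X$, with all atoms at least $c$. Summing over pairs of values $a,a'$ and using the gcd condition,
$$1-|\mathbb E\,e(uX')|^2\ge c\sum_{a,a'}\|u(a-a')\|^2\ge c\|u\|^2 .$$
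This proves the first claim. It also proves it, with a uniform $c_0$, after the law is tilted by $e^{\theta\cdot\mathbf V}$ for any unit vector $\theta$.

Hoeffding's lemma gives $\mathbb E e^{\theta\cdot\mathbf V}\le C$. For $\theta=z/|z|$ we have $\theta\cdot\mathbf V\ge|z|-1$ whenever $\mathbf V\in z+\mathcal B$. Esseen's inequality [15] bounds the probability of any unit ball by $C$ times the integral of the modulus of the characteristic function over the unit ball. Applying it to $\Gamma^{-1}\mathbf V$ under the tilted law gives
$$\mathbb P(\mathbf V\in z+\mathcal B)\le Ce^{-|z|}\operatorname{vol}(\mathcal B)\int_{|\Gamma\xi|\le1}\Psi .$$
Integrate over $z\in\mathcal C+\mathcal B$. The left side integrates to at least $\operatorname{vol}(\mathcal B)\,\mathbb P(\mathbf V\in\mathcal C)$. ∎

For $\mathbf V=\mathbf Z$ and $\xi\in\mathcal H$, the numbers $\xi\cdot\mathbf a_l$ are
$$a_{s,t}(\xi)=n^{-1/2}\Re(\bar\xi_s\zeta^t),\qquad\text{with}\quad \sum_{t<n}a_{s,t}(\xi)^2=|\xi_s|^2/2 .$$
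Let $\mathfrak m$ be the set of $\xi$ such that $|a_{s,t}(\xi)|>1/2$ for some $s\le d$ and some $t$. On $\mathfrak m$ we have $|\xi|>\sqrt n/2$. Off $\mathfrak m$ we have $\Psi(\xi)\le e^{-c|\xi|^2}$, because $|\xi|^2\le m\sum_{s\le d}|\xi_s|^2$.

For $x\in\mathcal X$, let $\Gamma_x$ act as the identity on $x$ and as multiplication by $r$ on $x^\perp$. Put
$$I(x)=\int_{\mathfrak m}\Psi(\xi)e^{-|\Gamma_x\xi|^2}\,d\xi .$$

**Lemma 2.** *For $r\le1/2$ we have $D_r(x)\le C(1+I(x))$. For every $\eta>0$ there is $\eta'>0$ such that $|D_r(x)-1|\le\eta$ whenever $I(x)$, $r$ and $1/n$ are all at most $\eta'$.*

*Proof.* Use orthonormal coordinates $(u,w)$ on $x\oplus x^\perp$. Let $\nu$ be the law of $\Gamma_x^{-1}\mathbf Z$ divided by $P_0=\det\Gamma_x$. Then $D_r(x)=\nu(\mathcal K)$, where
$$\mathcal K=\{(u,w)\ne0:(1-r^2)|w|^2\le|u|^2\}.$$
Lemma 1 gives, for $T\ge0$,
$$\nu(\mathcal K\cap\{|u|\ge T\})\le C(1+I(x))e^{-T/2}.\tag{1}$$
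Taking $T=0$ proves the first claim.

For the second, take any sequence of parameters along which $I(x),r,1/n\to0$. By Lindeberg's theorem, $\mathbf Z$ converges to an isotropic Gaussian vector, with density $g$ say. Let $h$ be continuous and integrable with $\hat h$ compactly supported. Fourier inversion gives
$$\int h\,d\nu=\int\hat h(\Gamma_x\xi)\,\mathbb E\,e(\xi\cdot\mathbf Z)\,d\xi .$$
The set $\mathfrak m$ contributes $O(I(x))$. Dominated convergence on its complement shows that the limit is $\int h(u,w)g(u,0)\,du\,dw$.

Apply this to $h(z)=h_0(z)e(\theta\cdot z)$, with one such $h_0>0$ and every $\theta$. Lévy's continuity theorem for the measures $h_0\nu$ shows that $\nu$ converges vaguely to $g(u,0)\,du\,dw$. Together with (1), this gives
$$D_r(x)\to\int_{|w|\le|u|}g(u,0)\,du\,dw=1.\qquad∎$$

### 2.3 Properties of Cyclic Lattices

For a lattice $L$ of rank at most $qd$, put $\vartheta(L)=\sum_{v\in L}e^{-\pi|v|^2}$, and let $\kappa=10(\log(qd)+2)$. We use three facts, all found in [13].

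* **Reverse Minkowski theorem.** If $\det M\ge\kappa^{\operatorname{rk}M}$ for every sublattice $M\subset L$, then $\vartheta(L)\le3/2$.
* Sublattices satisfy $\det(M\cap M')\det(M+M')\le\det M\det M'$.
* If $M$ is primitive, then $\vartheta(L)\le\vartheta(M)\vartheta(L/M)$. Here $L/M$ is the projection of $L$ orthogonal to $M$.

**Lemma 3.** *Suppose an isometry $S$ preserves $L$, and let $\tau\ge1$. Let $W$ be the maximum of $(\tau\kappa^2)^{\operatorname{rk}M}/\det M$ over nonzero $S$-invariant sublattices $M$. If $W\ge1$ then $\vartheta(L)\le3W$. If $W<1$ then $\vartheta(L)-1\le2^{-\tau^2}$.*

*Proof.* Put $w(M)=\kappa^{\operatorname{rk}M}/\det M$. By the determinant inequality, the sum $L_0$ of all maximizers of $w$ is again a maximizer. It is primitive and $S$-invariant.

Every sublattice of $L/L_0$ has $w\le1$, so $\vartheta(L/L_0)\le3/2$. Every quotient of $L_0$ by a primitive sublattice has $w\ge1$. By duality, every sublattice $M$ of $L_0^*$ has $\det M\ge\kappa^{-\operatorname{rk}M}$, and hence $\vartheta(\kappa^2L_0^*)\le3/2$. Poisson summation now gives
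$$\vartheta(L_0)\le\vartheta(\kappa^{-2}L_0)\le\tfrac32\,\kappa^{2\operatorname{rk}L_0}/\det L_0\le\tfrac32\max(1,W).$$
This proves the first claim.

If $W<1$, the same construction for $\tau^{-1}L$ must produce $L_0=\{0\}$. Thus $\vartheta(\tau^{-1}L)\le3/2$, and $\vartheta(L)-1\le(\vartheta(\tau^{-1}L)-1)^{\tau^2}\le2^{-\tau^2}$. ∎

From now on, $S$ is the cyclic shift on $\mathbb R^q$, acting blockwise on $(\mathbb R^q)^m$. Let $\mathcal P\subset\mathbb R^q$ be the rational subspace of dimension $\varphi$ on which the eigenvalues of $S$ are the primitive $q$th roots of unity. Write $\operatorname{pr}$ for the orthogonal projection onto $\mathcal P$. Set
$$\Delta=\det(\mathbb Z^q\cap\mathcal P),\qquad \mathcal E=\Big\{v\in(\mathbb R^q)^m:\sum_sv_s=0\Big\},\qquad\Lambda=\mathbb Z^{qm}\cap\mathcal E .$$
Call a rational $S$-invariant subspace $V\subset\mathcal P^m\cap\mathcal E$ *admissible*. Its rational points form a vector space over $\mathbb Q(\zeta)$, so $\dim V=j\varphi$ with $0\le j\le d$. Its height is $H(V)=\det(\mathbb Z^{qm}\cap V)\ge1$.

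**Lemma 4.** *(a) Both $\Delta$ and $(q/\varphi)^\varphi$ are at most $\mathcal L^C$. (b) At most $\mathcal L^CH^d$ admissible subspaces have height at most $H$.*

For fixed $q$, part (b) is Schmidt's bound [12]. We need its dependence on $q$.

*Proof.* (a) Let $\ell$ run over the primes dividing $q$. Splitting at $\ell=\log q$ and using Mertens' estimate gives
$$\sum_\ell\frac{\log\ell}{\ell-1}\le2\log\log q+C.$$
This bounds $q/\varphi=\prod_\ell(1+1/(\ell-1))$ as required.

The integer matrix $\prod_\ell(1-S^{q/\ell})$ vanishes on $\mathcal P^\perp$. On $\mathcal P$ its determinant has modulus $\prod_\ell\ell^{\varphi/(\ell-1)}$. It maps $\operatorname{pr}\mathbb Z^q$ into $\mathbb Z^q\cap\mathcal P$. These two lattices are dual, with determinants $1/\Delta$ and $\Delta$. Hence $\Delta^2\le\prod_\ell\ell^{\varphi/(\ell-1)}\le\mathcal L^C$.

(b) Let $\dim V=j\varphi>0$. Choose integer vectors $v_1,\dots,v_j\in V$ successively, each of least sup norm outside the invariant subspace generated by its predecessors. Each choice raises the dimension by $\varphi$. Therefore the successive minima of index greater than $(i-1)\varphi$ are at least $|v_i|_\infty$.

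Vaaler's theorem [16] states that $V\cap[-1,1]^{qm}$ has volume at least $2^{\dim V}$. Minkowski's second theorem then gives $\prod_i|v_i|_\infty^\varphi\le H(V)$. Round $|v_i|_\infty$ up to a power of two $T_i$. If $H(V)\le H$, then
$$1\le T_1\le\dots\le T_j,\qquad \prod_iT_i\le2^jH^{1/\varphi}.$$

The space $\mathcal P^m\cap\mathcal E$ projects injectively onto some $\varphi d$ coordinates. It thus contains at most $\prod_i(5T_i)^{\varphi d}$ tuples of integer vectors with sup norms at most $2T_1,\dots,2T_j$. At least $T_j/T_1$ of these tuples generate $V$, since $v_j$ can be replaced by $v_j+av_1$ for integers $0\le a<T_j/T_1$. The number of subspaces is therefore at most
$$\sum_{T_1,\dots,T_j}\frac{T_1}{T_j}\prod_i(5T_i)^{\varphi d}.$$
For fixed ratios $T_i/T_1$, the sum over $T_1$ is geometric and at most $C^\varphi H^d\,T_1/T_j$. The sum of $T_1/T_j$ over all such ratios converges. ∎

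### 2.4 Asymptotic Uniformity of U-scores

**Proposition 1.** *Assume $b\to\infty$. There is a constant $C_*$ such that the following hold.*

*(a) If $p\to\infty$, $p^kP_0(r)^\delta\asymp1$ and $\mathcal L^{C_*}p/p_c\to0$, then $\|D_r-1\|_k\to0$.*

*(b) If $q$ is fixed and $P_0(r)=A^{-d}$, then $\|D_r\|_d^d=O(\log A)$.*

*Proof.* First we bound $I(x)$ by a lattice sum. The map
$$\iota(\xi)=\big(\sqrt{2/q}\,\Re(\bar\xi_s\zeta^t)\big)_{s\le m,\ 0\le t<q}$$
is an isometry from $\mathcal H$ onto the real eigenspace of $S$ in $\mathcal E$ belonging to $\zeta,\bar\zeta$. Over one period, $a(\xi)=\iota(\xi)/\sqrt{2b}$. Transport $\Gamma_x$ to $\iota(\mathcal H)$ and extend it by the identity on the orthogonal complement. The extension commutes with $S$.

For $\xi\in\mathfrak m$, round the first $d$ blocks of $a(\xi)$ to nearest integers, and choose the last block so that the sum is zero. This gives $v\in\Lambda\setminus\{0\}$ with
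$$|a(\xi)-v|^2\le m\sum_{s\le d,\ t<q}\|a_{s,t}(\xi)\|^2.$$
A segment contains $b$ periods, so $\Psi(\xi)\le\exp(-2c_1|\iota(\xi)-\sqrt{2b}\,v|^2)$ for some $c_1\in(0,1]$. Since $\Gamma_x$ is a contraction,
$$\Psi(\xi)e^{-|\Gamma_x\xi|^2}\le e^{-c_1|\iota(\xi)-\sqrt{2b}\,v|^2}\,e^{-c_1b|\Gamma_xv|^2}.$$
Summing over $v$ and integrating gives
$$I(x)\le C(\vartheta(L_x)-1),\qquad L_x=\sqrt{c_1b/\pi}\;\Gamma_x\Lambda .\tag{2}$$

Fix $\tau\ge1$, and let $W(x)$ be the quantity of Lemma 3 for $L_x$. Next we bound its distribution. Put
$$\beta=\frac{\sqrt{c_1b/\pi}}{\tau\kappa^2},\qquad B=\beta^\varphi\Delta^{-m}.$$
Since $\tau^\varphi\le C_\tau\mathcal L$, we have $B\ge c_\tau A\mathcal L^{-C}$, with $C$ independent of $\tau$. Under either hypothesis, with $C_*$ large, eventually $B>1$ and hence $\beta>1$.

Let $M\subset\Lambda$ be nonzero and invariant. Let $V$ be the intersection of its span with $\mathcal P^m$, of dimension $j\varphi$. The determinant inequality for $M$ and $\mathbb Z^{qm}\cap\mathcal P^m$ gives $H(V)\le\Delta^m\det M$.

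The span of $M$ is the sum of $\iota(V_1)$ and a subspace orthogonal to $\iota(\mathcal H)$. Here $V_1\subset\mathcal H$ is a complex subspace of dimension $j$ determined by $V$. If $j=0$, then $\Gamma_x$ fixes $M$, and $M$ contributes less than one to the maximum defining $W(x)$.

If $j\ge1$, let $u_V(x)$ be the squared length of the projection onto $V_1$ of a unit vector in $x$. Diagonalizing the Hermitian form $|\Gamma_x\xi|^2$ on $V_1$ shows that $\Gamma_x$ multiplies $\det M$ by
$$r^{2(j-1)}\big(r^2+(1-r^2)u_V(x)\big)\ge r^{2(j-1)}\max\{r^2,u_V(x)\}.$$
As $\operatorname{rk}M\ge j\varphi$, the contribution of $M$ is at most
$$\frac{(Br^2)^{-j}}{H(V)}\cdot\frac{r^2}{\max\{r^2,u_V(x)\}} .$$

For $\lambda\ge1$ put $H_j=(Br^2)^{-j}/\lambda$. If $W(x)\ge\lambda$, some admissible $V$ with $j\ge1$ satisfies
$$H(V)\le H_j,\qquad u_V(x)\le r^2H_j/H(V).$$
Under $\sigma$, the variable $u_V$ has the $\mathrm{Beta}(j,d-j)$ law, or equals one if $j=d$. Thus $\sigma(u_V\le u)\le Cu^j$. Lemma 4 and dyadic summation give $\sum_{H(V)\le H}H(V)^{-j}\le\mathcal L^CH^{d-j}$ for $j<d$. The same bound holds for $j=d$, where there is only one subspace. Consequently
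$$\sigma(W\ge\lambda)\le\mathcal L^C\lambda^{-d}\sum_{j=1}^d(B^dP_0)^{-j}\,\mathbf 1\{\lambda\le(Br^2)^{-j}\}.\tag{3}$$

In case (b), take $\tau=1$. Then $B^dP_0\asymp1$ and the range of $\lambda$ in (3) ends below $A^C$. Integrating gives $\int\max(1,W)^d\,d\sigma=O(\log A)$. Lemmas 2 and 3 and (2) give $D_r\le C\max(1,W)$, which proves (b).

In case (a) we have $\log(1/r)=O(\log A)$. Integrating (3) gives
$$\int_{W\ge1}W^k\,d\sigma=O\Big(\mathcal L^C\sum_{j=1}^dy^j\Big),\qquad
y=\begin{cases}(B^dP_0)^{-1},&k<d,\\ (B^dP_0)^{-1}\log A,&k=d,\\ B^{-k}r^{-2\delta},&k>d.\end{cases}$$
Substituting $P_0\asymp p^{-k/\delta}$ shows that in all three cases
$$y=O_\tau\big(\mathcal L^C(p/p_c)^{k/\min(\delta,d-1)}\big).$$
The exponent exceeds one, so the integral tends to zero if $C_*$ is large enough, independently of $\tau$.

On $\{W\ge1\}$ we have $|D_r-1|\le CW$. On $\{W<1\}$ we have $I(x)\le C2^{-\tau^2}$, so Lemma 2 makes $|D_r-1|$ uniformly as small as we wish when $\tau$ is large. This proves (a). ∎

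## 3 Correlation Hub Screening at a Single Frequency

### 3.1 Screening Procedure

Join two series when their U-scores are within distance $r$. A *hub* is a vertex of degree at least $\delta$. Let $r_*(f)$ be the least $r$ at which a hub exists.

Let $G$ be the distribution function of $r_*(f)$ for Gaussian white noise, that is, for $p$ independent uniform points of $\mathcal X$. It is continuous. The Gaussian p-value of the most significant hub is
$$pv(f)=G(r_*(f)).$$
We use the exact $G$ in place of its approximation in [1], so that any error is due to the data alone. A p-value is *calibrated* if it converges in law to the uniform distribution on $[0,1]$.

A *tie* is a set of $k$ series with the same U-score, so that all their sample correlations have modulus one. A tie forces $pv(f)=0$.

### 3.2 Properties of Hub Discoveries

**Lemma 5.** *Consider disjoint events for a single series, with probabilities at least $\mu_1,\mu_2,\dots$. Suppose each is divided into at most $N$ cells. The probability that some cell contains at least $k$ of the $p$ series is at least*
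$$1-\exp\Big(-c\sum_i\min\{p\mu_i,\ (p\mu_i)^kN^{-\delta}\}\Big)-e^{-cp}.$$

*Proof.* Replace $p$ by a Poisson variable of mean $p/2$, at a cost of $e^{-cp}$. The cell counts become independent. A cell of probability $\mu$ then has fewer than $k$ occupants with probability at most $\exp(-c\min\{p\mu,(p\mu)^k\})$.

If the cells with $p\mu\ge1$ carry half of the $i$th event, their minima sum to at least $p\mu_i/2$. Otherwise the other cells carry half of it, and Hölder's inequality gives a sum of at least $(p\mu_i/2)^kN^{-\delta}$. ∎

A *star of radius $r$* is an ordered $k$-tuple whose last $\delta$ points lie within distance $r$ of the first. The set of stars has $\sigma^k$-measure $P_0^\delta$. After normalization, each of its marginals is $\sigma$. Hölder's inequality therefore gives, for $h_i\ge0$,
$$\int_{\text{stars}}\prod_{i=1}^kh_i(x_i)\,d\sigma^k\le P_0^\delta\prod_{i=1}^k\|h_i\|_k .\tag{4}$$
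To *smooth* a U-score at radius $r$ means to replace it by a uniform point of the ball of radius $r$ around it. The result has density $D_r$, with missing mass $\mathbb P(\mathbf Z=0)$.

**Lemma 6.** *Let $p\to\infty$. If $\|D_r-1\|_k\to0$ for every sequence of radii with $p^kP_0(r)^\delta\asymp1$, then $pv(f)$ is calibrated.*

*Proof.* Fix $\alpha\in(0,1)$ and choose $r$ with $G(r)=\alpha$. Counting stars gives $G(r)\le p^kP_0^\delta$. Conversely, $\mathcal X$ splits into at most $C/P_0$ cells of diameter at most $r$, so Lemma 5 shows that $p^kP_0^\delta$ stays bounded. Thus $p^kP_0^\delta\asymp1$.

Fix $\eta\in(0,1/2)$, smooth all U-scores at radius $\eta r$, and write $D=D_{\eta r}$. Couple each smoothed point maximally with a uniform point, independently over the series. Where they disagree, the two points have densities $(D-1)_+$ and $(1-D)_+$. By (4), the expected number of stars of radius $2r$, in either sample, that involve a disagreement is at most
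$$Cp^kP_0^\delta\,\|D-1\|_k\,(1+\|D\|_k)^\delta=o(1).$$
Smoothing changes distances by at most $2\eta r$. Hence
$$G((1-2\eta)r)-o(1)\le\mathbb P(r_*(f)\le r)\le G((1+2\eta)r)+o(1).$$
The two values of $G$ differ by at most
$$p^k\big(P_0((1+2\eta)r)^\delta-P_0((1-2\eta)r)^\delta\big)=O(\eta).$$
Letting $\eta\to0$ gives $\mathbb P(r_*(f)\le r)\to\alpha$. ∎

### 3.3 Hub Discoveries in the High-Dimensional Limit

In the first theorem the frequency may vary with $n$.

**Theorem 1.** *There is a constant $C_*$ with the following properties as $p\to\infty$ and $n/q\to\infty$.*

*(a) If $\mathcal L^{C_*}p/p_c\to0$, then $pv(f)$ is calibrated.*

*(b) If $p/(\mathcal L^{C_*}A^\gamma)\to\infty$, then a tie occurs with probability tending to one.*

*Proof.* Part (a) follows from Proposition 1 and Lemma 6.

For (b), let $w\in\mathbb Z^q$ list the sums of one segment over the residue classes modulo $q$. The DFT component is determined by $\operatorname{pr}w$, and $\mathbb E|\operatorname{pr}w|^2=\varphi b\operatorname{var}X$. The lattice $\operatorname{pr}\mathbb Z^q$ has determinant $1/\Delta$ and covering radius at most $\sqrt q/2$. Comparing volumes, its number of points in a ball of radius $C\sqrt{qb}$ is at most
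$$\Delta\,(C'qb/\varphi)^{\varphi/2}\le A':=\mathcal L^{C''}A .$$
By Markov's inequality, $Y_s$ lies in a set of at most $A'$ values with probability at least $1-1/(4m)$. The same holds for each difference $Y_s-Y_m$. The largest atom of $Y_s$ tends to zero, as one sees by conditioning on all but one coordinate of $w$.

The $d$ differences determine $\mathbf Z$. So with probability at least $1/2$, the vector $\mathbf Z$ takes one of at most $A'^d$ nonzero values. Separately, the event $Y_1\ne Y_2=\dots=Y_m$ determines the U-score, and by Hölder's inequality it has probability at least $cA'^{1-d}$. Apply Lemma 5 to each of these two situations. The better bound gives
$$\mathbb P(\text{tie})\ge1-\exp(-c\min\{y,y^k\})-o(1),\qquad y=p/A'^{\gamma}.\tag{5}$$
This proves (b). ∎

If $\log(n/q)/\log\log n\to\infty$, then $\mathcal L=A^{o(1)}$. We obtain the following.

**Corollary 1.** *Suppose that $\log(n/q)/\log\log n\to\infty$, that $p\to\infty$, and that*
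$$\frac{2\log p}{\varphi(q)\log(n/q)}\to\theta .$$
*If $\theta<\gamma$, then $pv(f)$ is calibrated. If $\theta>\gamma$, then $\mathbb P(pv(f)=0)\to1$.*

### 3.4 Phase Transitions and Critical Dimension

For a fixed frequency, the transition can be located up to constant factors.

**Theorem 2.** *Fix $f$ with reduced denominator $q\ge3$. Let $p\to\infty$, and let $n\to\infty$ through multiples of $q$.*

*(a) The p-value $pv(f)$ is calibrated if and only if $p/p_c\to0$. If $p/p_c\to\infty$, then $pv(f)\to0$ in probability.*

*(b) The probability of a tie tends to zero if and only if $p/p_e\to0$. It tends to one if $p/p_e\to\infty$.*

*Proof.* Constants may now depend on $q$, so $\mathcal L$ is a constant. If $k\ne d$, all claims follow from Theorem 1(a) and (5), since calibration forces the tie probability to zero. Assume from now on that $k=d$.

Sufficiency in (a) is again Theorem 1(a). For sufficiency in (b), define $r_0$ by $P_0(r_0)=A^{-d}$ and smooth at radius $r_0$. Then (4) and Proposition 1(b) give
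$$\mathbb P(r_*(f)\le r_0)\le p^dP_0(3r_0)^\delta\|D_{r_0}\|_d^d\le C(p/p_e)^d .\tag{6}$$

For the lower bounds, let $\mathcal O=\mathbb Z[\zeta]$. The *size* of an element of $\mathcal O$, or of a vector over $\mathcal O$, is the largest modulus of any Galois conjugate of its entries. The ring has $\asymp T^\varphi$ elements of size at most $T$, for $T\ge1$.

The vector $\mathbf Q=\sqrt n\,(Y_s-Y_m)_{s\le d}\in\mathcal O^d$ is an invertible complex-linear image of $\mathbf Z$. It is a sum of $b$ bounded, centered, i.i.d. vectors, and the differences of their possible values generate $\mathcal O^d$. The lattice local limit theorem [17, §7], applied to $\mathbf Q$ and to $\sqrt n\,Y_s$, gives
$$\mathbb P(\mathbf Q=z)\ge cA^{-d}\quad\text{for }z\in\mathcal O^d\text{ of size at most }2\sqrt b,\qquad \sup_y\mathbb P(Y_s=y)\le C/A.\tag{7}$$

By Schanuel's theorem [18], the projective space of $\mathbb Q(\zeta)^d$ has $\asymp H^d$ points of relative height at most $H$. Each has an integral representative of size at most $CH^{1/\varphi}$ [19, §13.4]. We can therefore choose pairwise non-proportional vectors $z_1,z_2,\ldots\in\mathcal O^d\setminus\{0\}$ with $\operatorname{size}(z_i)^\varphi\le Ci^{1/d}$. We use those with $i\le\sqrt A$.

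First consider ties. The line through $z_i$ contains at least $cAi^{-1/d}$ nonzero integral vectors of size at most $\sqrt b$. By (7), these have total probability at least $cA^{1-d}i^{-1/d}$. For $p\le A^{d-1}$, Lemma 5 with $N=1$ gives
$$\mathbb P(\text{tie})\ge1-\exp(-c(p/p_e)^d)-o(1),$$
because $\sum_{i\le\sqrt A}1/i\asymp\log A$. The tie probability increases with $p$, so it tends to one for $p\ge A^{d-1}$. This proves (b), and lets us assume $p\le A^{d-1}$ in (a).

Now consider the hyperplanes $\{z:z_i^{T}z=0\}$. There are $\asymp A^d$ integral vectors of size at most $\sqrt b$, and on them $z_i^Tz$ takes at most $CAi^{1/d}$ values. Taking differences within a largest fibre and using (7),
$$\mathbb P(z_i^T\mathbf Q=0)\ge cA^{-1}i^{-1/d}\ge cA^{-5/4}.$$
Two different hyperplanes determine two of the $Y_s$ from the others, so their intersection has probability at most $CA^{-2}$. Removing all intersections costs each hyperplane at most $CA^{-3/2}$, and it also removes the origin. This leaves disjoint events of probability at least $\mu_i=cA^{-1}i^{-1/d}$, where we take $c\le1$.

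Fix $\alpha\in(0,1)$ and choose $r$ with $p^dP_0(r)^\delta=\alpha$, so that $G(r)\le\alpha$. The lines in one hyperplane can be divided into $N=\lceil Cr^{-2(d-2)}\rceil$ cells of diameter at most $r$. We have $p\mu_i\le p^{(d-2)/(d-1)}\le N$, so the second term attains each minimum in Lemma 5. The sum there is at least $c(p/A)^dN^{1-d}\log A$. Hence
$$\mathbb P(pv(f)\le\alpha)\ge1-\exp\Big(-c\,\alpha^{\frac{d-2}{d-1}}(p/p_c)^{\frac d{d-1}}\Big)-o(1),$$
with $c$ independent of $\alpha$.

If $p/p_c\to\infty$, the right side tends to one. If $p/p_c$ is bounded below along a subsequence, the right side eventually exceeds $2\alpha$ along it when $\alpha$ is small. Calibration then fails. ∎

When $\delta=m-2\ge2$, the two critical dimensions differ. For $p_c\ll p\ll p_e$, screening rejects a true null hypothesis with probability tending to one, although ties are absent. The false hubs found in the proof consist of series whose DFT vectors satisfy a common linear relation of small height.

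## 4 Application to Screening Across Frequencies

### 4.1 Persistent Hubs

The aggregation rules of [1] treat different frequencies as independent. Ties violate this in the strongest possible way.

**Corollary 2.** *Series that are tied at one frequency with reduced denominator $q$ are tied at every frequency with that denominator. In particular, if $q$ is fixed and $p/p_e\to\infty$, then with probability tending to one some series is a hub with p-value zero at all $\varphi(q)/2$ such frequencies in $\mathcal F_n$.*

*Proof.* A tie means that the vectors $\mathbf Q$ of the series are nonzero and proportional. The automorphisms of $\mathbb Q(\zeta)$ preserve this property, and they permute the primitive $q$th roots of unity transitively. Now apply Theorem 2(b). ∎

### 4.2 Disjunctive Hubs

For Gaussian white noise the frequencies in $\mathcal F_n$ are independent. The Gaussian p-value for a hub at some frequency is therefore
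$$pv_{\rm all}=1-\Big(1-\min_{f\in\mathcal F_n}pv(f)\Big)^{|\mathcal F_n|}.$$
To analyze it we need an estimate that covers denominators as large as $n$, and two frequencies at once. The proof is a differencing argument of the kind used in [6].

**Lemma 7.** *For each $K\ge1$ there are $q_0$ and $c>0$ with the following property. For distinct $f,f'\in\mathcal F_n$ with denominators above $q_0$, and for $u,u'\in\mathbb C$, put*
$$E(u,u')=\sum_{t=0}^{n-1}\|\Re(u\zeta^t+u'\zeta'^t)\|^2,\qquad a=\max(|u|,|u'|).$$
*If $a\le1/4$, then $E=n(|u|^2+|u'|^2)/2$. If $1/4<a\le n^K$, then $E\ge c\sqrt n$.*

*Proof.* The first claim follows from orthogonality. For the second, take an integer $R\ge2\pi\cdot16^K$ and set $q_0=R^2$. By symmetry, assume $|u|\ge|u'|$.

Choose an integer $h_0$ with $h_0f\equiv\lfloor q/R^2\rfloor/q\pmod 1$. Dirichlet's theorem gives $1\le i\le R$ such that $h=ih_0$ satisfies $\|hf'\|\le1/R$. Also $1/(2R^2)\le\|hf\|\le1/R$.

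Replace $(u,u')$ by $(u(\zeta^h-1),\,u'(\zeta'^h-1))$. This takes a cyclic difference of the sequence in $E$, so it multiplies $E$ by at most four. It multiplies $a$ by a factor in $[2/R^2,\,2\pi/R]$.

Repeat until $a\le1/4$. At that point $a\ge1/(2R^2)$, so the final value of $E$ is at least $cn$. The number of steps is at most $C+\log n/\log16$. The initial value was therefore at least $c\sqrt n$. ∎

**Theorem 3.** *Let $n,p\to\infty$ with $p\le n^K$ for a fixed $K$. Put*
$$\varphi_*(n)=\min\{\varphi(q):q\mid n,\ q\ge3\},$$
*and let $p_*$ be the value of $p_e$ at $A=n^{\varphi_*(n)/2}$. Then $pv_{\rm all}$ is calibrated if and only if $p/p_*\to0$. In particular, it is calibrated for every $K$ when $n$ runs through the primes.*

*Proof.* Suppose $p/p_*$ is bounded below along a subsequence. Since $p\le n^K$, the numbers $\varphi_*(n)$ are bounded along it. On a further subsequence, one fixed $q$ attains the minimum. Theorem 2(b) at frequency $1/q$ shows that $\mathbb P(pv_{\rm all}=0)$ does not tend to zero.

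Now suppose $p/p_*\to0$. Let $\Pi(r)$ be the probability that $k$ independent uniform points contain a hub at radius $r$. Then $P_0^\delta\le\Pi\le kP_0^\delta$. Fix $\lambda>0$ and choose $r$ so that
$$|\mathcal F_n|\binom pk\Pi(r)=\lambda.$$
Thus $np^kP_0^\delta\asymp1$ and $pP_0\to0$. It suffices to show that the probability of no hub at any frequency tends to $e^{-\lambda}$, both for our data and for Gaussian data. Constants may now depend on $K$ and $\lambda$.

Choose $K'\ge1$ with $r\ge n^{2-K'}$ for large $n$, and take $q_0$ from Lemma 7 for $K'$.

First consider the boundedly many frequencies with $q\le q_0$. Each has $p/p_e\to0$. Passing to subsequences, either $p/p_c\to0$, or $k=d$ and $p\ge cp_c$. In the first case, calibration and $G(r)\to0$ show that the hub probability tends to zero. In the second,
$$P_0(r)^\delta\le Cn^{-1}(\log A)^\delta A^{-d\delta},$$
so eventually $r\le r_0$, and (6) gives the same conclusion. These frequencies can be discarded.

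For the remaining frequencies, Lemma 7 gives $\Psi\le e^{-c\sqrt n}$ on $\mathfrak m\cap\{|\xi|\le n^{K'}\}$. Outside that ball, the weight $e^{-|\Gamma_x\xi|^2}$ has negligible integral. So $I(x)\to0$ uniformly, also when $r$ is replaced by any fixed multiple. By Lemma 2, for each fixed $\eta>0$,
$$D_{\eta r}(x)\to1\quad\text{uniformly in }x\text{ and }f.\tag{8}$$

Next apply Lemma 1 to $(\mathbf Z(f),\mathbf Z(f'))$ for $f\ne f'$, with $\Gamma$ equal to $r$ times the identity. Lemma 7 bounds the Fourier integral by a constant. Taking $\mathcal C$ to be a product of two cones gives
$$\mathbb P\big(\operatorname{dist}(U(f),x)\le2r,\ \operatorname{dist}(U(f'),x')\le2r\big)\le CP_0^2.\tag{9}$$

For a set $J$ of $k$ series, let $E_{J,f}$ be the event that the graph on $J$ contains a hub at frequency $f$. Smoothing at radius $\eta r$ and using (8) places its probability between the two quantities $(1+o(1))\Pi((1\pm2\eta)r)$. Counting stars shows that the two values of $\Pi$ differ by $O(\eta P_0^\delta)$. Hence $\mathbb P(E_{J,f})\sim\Pi(r)$ uniformly, and the expected number $\lambda_n$ of these events tends to $\lambda$.

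Each event is independent of the whole family of events whose index sets are disjoint from its own. The Chen–Stein theorem [20] then bounds $|\mathbb P(\text{no event})-e^{-\lambda_n}|$ by two sums over pairs with overlapping index sets. The first is the sum of the products of their probabilities, which is $O(1/p)$. The second is the sum of the joint probabilities of distinct events.

To bound the second sum, let $|J\cap J'|=l\ge1$ and condition on one common series. A set of $k$ points containing a hub has diameter at most $2r$.

* If $f=f'$, then $l<k$. By (8), these pairs contribute at most $Cnp^{2k-l}P_0^{2k-l-1}=O((pP_0)^{k-l})$.
* If $f\ne f'$, each other common series costs a factor $CP_0^2$ by (9), and each remaining series costs $CP_0$. These pairs contribute at most $Cn^2p^{2k-l}P_0^{2\delta}=O(p^{-l})$.

Both contributions tend to zero, so the probability of no hub tends to $e^{-\lambda}$. Gaussian white noise satisfies (8) and (9) at all frequencies in $\mathcal F_n$, and therefore has the same limit. ∎

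If $3$ or $4$ divides $n$, then $\varphi_*(n)=2$, which is the worst case. Otherwise $\varphi_*(n)=\ell-1$, where $\ell$ is the least odd prime factor of $n$.

## 5 Conclusion

For quantized white noise, the range of validity of spectral hub screening is set by the totient of the denominator of the frequency. Below the critical dimension the Gaussian p-values are asymptotically exact, even at screening scales finer than the spacing of the DFT values. Above it, false hubs appear with vanishing p-values, and exact ties repeat at all conjugate frequencies. In polynomial dimension, a window length with no small divisors removes the problem.

The results concern ordinary correlation under a white noise null hypothesis. They do not cover serial dependence or partial correlation. They also leave open the critical dimension when $n/q$ is at most a power of $\log n$. In particular, for prime $n$ we have shown only that it exceeds every power of $n$.
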